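# The delta-parity problem for sums of linear delta-matroids and squares of even delta-matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square of a delta-matroid is its delta-sum with itself. This paper shows that the delta-parity problem can be solved in deterministic polynomial time for every delta-sum of linear delta-matroids, given by matrices, and squares of even delta-matroids, given only by oracles. We also prove a minimax relation for such sums. In particular, one can decide in polynomial time whether the ground set of an even delta-matroid splits into two feasible sets, which answers a question of Geelen, Iwata and Murota.

## 1. Introduction

Matroid parity requires exponentially many oracle calls in general [9,13], yet Lovász [13] solved it for linearly represented matroids. Geelen, Iwata and Murota [8] carried both his minimax theorem and polynomial solvability over to linear delta-matroids, which are those represented by skew-symmetric matrices.

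Their algorithm has since been extended and accelerated. Kakimura and Takamatsu [10] treated projections of linear delta-matroids, and Koana and Wahlström [12] gave a randomized algorithm running in matrix multiplication time. These results need a representation over a common field. Kazda, Kolmogorov and Rolínek [11] dispensed with linearity, but their algorithm requires even delta-matroids whose feasible sets are listed explicitly.

A basic problem lies outside these settings. Given an even delta-matroid by an oracle, can its ground set be partitioned into two feasible sets? For matroids this is settled by Edmonds [5]. Geelen, Iwata and Murota [8, Section 4.3] solved the linear case and raised the possibility of an efficient algorithm for all even delta-matroids.

In this paper, we extend the solvability theorem of [8] to a class that contains this problem. We allow delta-sums of any number of linear delta-matroids, each over its own field, and any number of *squares* $\mathbf M\triangle\mathbf M$, where $\mathbf M$ is an arbitrary even delta-matroid. Squares need not be linear. We also give a minimax relation that measures exactly how much a square lowers the optimal value. The algorithmic result fails if $\mathbf M\triangle\mathbf M$ is replaced by $\mathbf M$, and it fails if evenness is dropped.

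The main ingredient is a proximity lemma. It shows that the certificates arising from squares can be checked by exchanges of at most ten elements. Our algorithm calls that of [8] for the linear summands, and its running time is a polynomial of high degree. The gain is thus in generality and not in speed.

## 2. Preliminaries

### 2.1. Even delta-matroids

A *delta-matroid* [1] on a nonempty finite set $V$ is a nonempty family of *feasible* subsets with the following property. If $F,G$ are feasible and $x\in F\triangle G$, then $F\triangle\{x,y\}$ is feasible for some $y\in F\triangle G$. We call this an *exchange from $F$ toward $G$ at $x$*.

A delta-matroid is *even* if the sizes of its feasible sets have the same parity. In that case $y\ne x$. An *oracle* consists of one feasible set and a feasibility test.

The *twist* $\mathbf M\triangle X$ of $\mathbf M$ by $X\subseteq V$ has the feasible sets $F\triangle X$ with $F\in\mathbf M$. A delta-matroid is *linear* if it is a twist of the family of sets indexing the nonsingular principal submatrices of a skew-symmetric matrix with zero diagonal. The *delta-sum* $\mathbf M_1\triangle\mathbf M_2$ has the feasible sets $F_1\triangle F_2$ with $F_i\in\mathbf M_i$; see [4].

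**Theorem 2.1** (Wenzel [18]). *If $F,G$ are feasible in an even delta-matroid and $x\in F\triangle G$, then for some $y\in(F\triangle G)-x$ both $F\triangle\{x,y\}$ and $G\triangle\{x,y\}$ are feasible.*

Replacing $G$ by $G\triangle\{x,y\}$ and repeating, we obtain a familiar consequence.

**Lemma 2.1.** *If $F,G$ are feasible in an even delta-matroid, then $F\triangle G$ can be partitioned into pairs $p$ such that each $F\triangle p$ is feasible.*

### 2.2. Trails

In this subsection we fix an even delta-matroid with an oracle, and a partition of its ground set into *cells*. A set $X$ is *odd on* $c$ if $|X\cap c|$ is odd. We write $\partial X$ for the set of cells on which $X$ is odd. All the constructions below take polynomial time.

**Lemma 2.2.** *Let $F,G$ be feasible and $c\in\partial(F\triangle G)$. We can find distinct elements $e_0,f_0,\dots,e_t,f_t$ of $F\triangle G$ such that*

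1. *$e_0\in c$, and $f_{i-1},e_i$ share a cell for $i=1,\dots,t$;*
2. *$f_t$, and no earlier element, lies in a cell of $\partial(F\triangle G)-c$;*
3. *$F\triangle\{e_0,f_0,\dots,e_i,f_i\}$ is feasible for every $i$.*

**Proof.** Choose $e_0\in c\cap(F\triangle G)$. Given $e_i$, obtain $f_i$ by an exchange from the current set toward $G$. Stop if $f_i$ lies in a cell of $\partial(F\triangle G)-c$. Otherwise its cell contains an odd number of unused elements of $F\triangle G$, and we take one as $e_{i+1}$. □

We call this a *trail from $F$ toward $G$ starting at $c$*. If it ends in the cell $c'$, then its *result* $F'=F\triangle\{e_0,\dots,f_t\}$ satisfies $\partial(F\triangle F')=\{c,c'\}$.

It follows that the sets $\partial F$, for feasible $F$, form an even delta-matroid on the cells. We say it is obtained by *shrinking* the cells. In particular, a delta-sum of even delta-matroids is an even delta-matroid, since it arises by shrinking their direct sum.

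**Lemma 2.3.** *Let $F,G$ be feasible with $|\partial(F\triangle G)|=2$. We can find $Y\subseteq F\triangle G$ such that $F\triangle Y$ is feasible, $\partial Y=\partial(F\triangle G)$, and $Y$ has at most two elements in each cell.*

**Proof.** Let $\partial(F\triangle G)=\{c_1,c_2\}$, and suppose that a cell $c$ contains at least three elements of $F\triangle G$. We may assume $c\ne c_1$. Split $c$ into singletons, and run a trail from $F$ toward $G$ starting at $c_1$. If $c\neq c_2$ and this trail ends in $c$, continue from its result with a trail toward $G$ starting at $c_2$. That trail also ends in $c$.

The final set $G'$ satisfies $\partial(F\triangle G')=\{c_1,c_2\}$ for the original cells, and $F\triangle G'$ has at most two elements in $c$. Hence $F\triangle G'\subsetneq F\triangle G$. Replace $G$ by $G'$ and repeat. □

The next lemma plays the part of expanding a blossom. Let $\Omega$ be a union of cells, and let $\partial'X$ be the set of cells outside $\Omega$ on which $X$ is odd.

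**Lemma 2.4.** *Let $F$, $F\triangle C$ and $H$ be feasible. Suppose that $\partial'C=\emptyset$ and $\partial'(F\triangle H)=\{c\}\triangle\{c'\}$, where $c,c'$ are cells outside $\Omega$, possibly equal. We can find either*

(a) *a feasible set $H'$ with $\partial'(F\triangle H')=\{c\}$, or*

(b) *a set $C'\subseteq C\setminus c'$ such that $F\triangle C'$ is feasible, $C'\cap\Omega=C\cap\Omega$ and $\partial'C'=\emptyset$.*

**Proof.** Call $D\subseteq C$ *admissible* for a feasible set $A$ if $A\triangle D$ is feasible, $D\cap\Omega=C\cap\Omega$ and $\partial'D=\emptyset$. Say that $A$ is *at* a cell $d$ outside $\Omega$ if $\partial'(F\triangle A)=\{c\}\triangle\{d\}$.

Let $A$ be at $d$, let $D$ be admissible for $A$, and put $B=A\triangle D$. Any feasible $H'$ with $\partial'(B\triangle H')=\{d\}$ satisfies (a). We describe two operations. Their trails use the partition in which $\Omega$ and $d$ are split into singletons.

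*Clearing.* If $e\in D\cap d$, run a trail from $B$ toward $A$ starting at $\{e\}$. If it ends in $\Omega$, we have (a). Otherwise it ends in $d$, and its result is $A\triangle D'$ for an admissible $D'\subsetneq D$. By repetition, we reach (a) or make $D$ disjoint from $d$.

*Moving.* Suppose that $D\cap d=\emptyset$, $e\in d$, and $A'=A\triangle\{e,f\}$ is feasible. An exchange from $B$ toward $A'$ at $e$ gives a feasible set $B\triangle\{e,g\}$. There are three cases.

- If $g\notin D$, then $g=f$, so $D$ is admissible for $A'$.
- If $g\in D\cap\Omega$, we have (a).
- If $g\in D\setminus\Omega$, run a trail from $B\triangle\{e,g\}$ toward $A$ starting at the cell of $g$. If it ends in $\Omega$, we have (a). Otherwise it ends at $\{e\}$, and its result is $A\triangle D'$ for an admissible $D'\subseteq D-g$.

By repetition, we reach (a) or a subset of $D$ that is admissible for $A'$.

If $c=c'$, clearing at $F$ proves the lemma. Otherwise, run a trail from $F$ toward $H$ starting at $c$, with successive feasible sets $F=A_0,A_1,\dots,A_{t+1}$. If some $f_i$ lies in $\Omega$, then $A_{i+1}$ satisfies (a). If none does, the trail ends in $c'$, the set $A_0$ is at $c$, and $A_{i+1}$ is at the cell of $f_i$.

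Starting with $D=C$, alternately clear and move until $A_{t+1}$ is reached. Clear there, so that $D\cap c'=\emptyset$. Then return to $A_0$ in the same way, with $f_i$ in the role of $e$. Since $D$ never grows, we obtain (a) or (b). □

## 3. The delta-parity problem

For a partition $\mathscr P$ of $V$, let $\delta_{\mathscr P}(X)$ be the number of its classes on which $X$ is odd. For a delta-matroid $\mathbf K$ on $V$, put

$$\delta(\mathbf K,\mathscr P)=\min_{F\in\mathbf K}\delta_{\mathscr P}(F),\qquad \rho(\mathbf K,\mathscr P)=\min_{T\subseteq V}\ \max_{F\in\mathbf K}\delta_{\mathscr P}(F\triangle T).$$

Fix a partition $\Pi$ of $V$, whose classes are called *lines*. The *delta-parity problem* asks for a feasible set attaining $\delta(\mathbf K,\Pi)$. In [8] every line has two elements, whereas we permit lines of any size. We write $\mathscr P\succeq\Pi$ if each class of $\mathscr P$ is a union of lines.

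**Lemma 3.1.** *If $\mathscr P\succeq\Pi$, then $\delta(\mathbf N\triangle\mathbf M\triangle\mathbf M,\Pi)\ge\delta(\mathbf N,\mathscr P)-2\rho(\mathbf M,\mathscr P)$.*

**Proof.** For $F_0\in\mathbf N$, $F_1,F_2\in\mathbf M$ and $T\subseteq V$, we have

$$\delta_\Pi(F_0\triangle F_1\triangle F_2)\ge\delta_{\mathscr P}(F_0\triangle F_1\triangle F_2)\ge\delta_{\mathscr P}(F_0)-\delta_{\mathscr P}(F_1\triangle T)-\delta_{\mathscr P}(F_2\triangle T).\tag{1}$$

Take $T$ attaining $\rho(\mathbf M,\mathscr P)$. □

For even delta-matroids this bound is attained.

**Theorem 3.1.** *For even delta-matroids $\mathbf N$ and $\mathbf M$ on $V$, we have*

$$\delta(\mathbf N\triangle\mathbf M\triangle\mathbf M,\Pi)=\max\{\delta(\mathbf N,\mathscr P)-2\rho(\mathbf M,\mathscr P)\mid\mathscr P\succeq\Pi\}.$$

The main result of this paper is the following.

**Theorem 3.2.** *Let $\mathbf N_1,\dots,\mathbf N_q$ be linear delta-matroids on $V$, given by representations over possibly different fields. Let $\mathbf M_1,\dots,\mathbf M_p$ be even delta-matroids on $V$, given by oracles. For any partition $\Pi$, the delta-parity problem for*

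$$\mathbf N_1\triangle\cdots\triangle\mathbf N_q\triangle(\mathbf M_1\triangle\mathbf M_1)\triangle\cdots\triangle(\mathbf M_p\triangle\mathbf M_p)$$

*can be solved deterministically with a number of oracle calls, field operations and other steps polynomial in $|V|+p+q$. The optimal set is returned with its decomposition into feasible sets of the given delta-matroids.*

Theorem 3.1 is proved in Section 5, and Theorem 3.2 in Sections 5 and 6. Throughout, $n=|V|$.

## 4. Applications and related problems

### 4.1. Linear delta-matroids

The case $q=1$, $p=0$ of Theorem 3.2, with lines of size two, is the solvability theorem of [8]. Larger lines reduce to this case as follows.

The skew-symmetric matrix with all entries above the diagonal equal to $1$ has Pfaffian $1$ in every even order. Hence the sets that are even on all classes of $\mathscr P$ form a delta-matroid $\mathbf E_{\mathscr P}$ that is linear over every field. Moreover,

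$$\delta(\mathbf N,\mathscr P)=\min\{|F\triangle Y|\mid F\in\mathbf N,\ Y\in\mathbf E_{\mathscr P}\}.$$

This is the delta-parity problem for $\mathbf N\oplus\mathbf E_{\mathscr P}$ in which the two copies of each element form a line. For linear $\mathbf N$, the term $\delta(\mathbf N,\mathscr P)$ in Theorem 3.1 is therefore given by the algorithm and the minimax theorem of [8]. Section 6.1 shows how to verify the other term.

Squares go beyond linear delta-matroids. Replace each element of the Vámos matroid by two parallel elements, and let $\mathbf M$ consist of the independent sets of even size in the resulting matroid $K$. Then $\mathbf M$ is an even delta-matroid, and the largest feasible sets of its square are the bases of the matroid union $K\vee K$.

On unions of parallel pairs, the rank function of $K\vee K$ is twice that of the Vámos matroid. It therefore violates Ingleton's inequality; see [17]. The largest feasible sets of a linear delta-matroid form a linear matroid, so $\mathbf M\triangle\mathbf M$ is not linear over any field.

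### 4.2. The delta-covering and partition problems

Bouchet's *delta-covering problem* [3] asks for $F_1\in\mathbf M_1$ and $F_2\in\mathbf M_2$ maximizing $|F_1\triangle F_2|$. Suppose that $\mathbf M_2=\mathbf M_1\triangle X$. Let the lines be singletons, and let $V\setminus X$ be the only feasible set of $\mathbf N$. The maximum is then $n-\delta(\mathbf N\triangle\mathbf M_1\triangle\mathbf M_1,\Pi)$. Our theorems give the following, where the second assertion is the case $X=\emptyset$.

**Corollary 4.1.** *Let $\mathbf M$ be an even delta-matroid given by an oracle. The delta-covering problem for $\mathbf M$ and any given twist of $\mathbf M$ is solvable in polynomial time. In particular, we can find a partition of $V$ into two feasible sets whenever one exists. It exists if and only if every partition $\mathscr P$ of $V$ has at most $2\rho(\mathbf M,\mathscr P)$ classes of odd size.*

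Theorem 3.2 also solves the delta-covering problem for two linear delta-matroids represented over different fields.

### 4.3. The hypotheses on the squares

A square cannot be replaced by an arbitrary even delta-matroid, because of the oracle lower bound for matroid parity [9,13].

Nor can evenness be omitted. The family of all odd sets remains a delta-matroid when any even sets are added [7]. If $n$ is odd, it admits a partition into two feasible sets exactly when some even set has been added. A deterministic algorithm needs $2^{n-1}$ oracle calls to rule this out.

## 5. A shrinking algorithm for delta-sums

Let $\mathbf K_1,\dots,\mathbf K_r$ be even delta-matroids on $V$, and let $X\subseteq V$ be a *target*. A *tuple* $F=(F_1,\dots,F_r)$, with $F_i\in\mathbf K_i$, is regarded as a feasible set of the direct sum on $V\times\{1,\dots,r\}$. We put $\tilde U=U\times\{1,\dots,r\}$. Unless stated otherwise, the cells are the sets $\tilde L$ for the lines $L$.

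A line is a *defect* of $F$ if $X\triangle F_1\triangle\cdots\triangle F_r$ is odd on it. The number of defects has the same parity for all tuples. A *state* is a tuple with exactly one defect, called its *root*.

In the *search problem*, we are given a state and a set $Z$ of *goal* lines. We must find a state with root in $Z$ or conclude that there is none.

**Lemma 5.1.** *Given any tuple, one with the fewest defects can be found by solving $O(n^2)$ search problems.*

**Proof.** Let $F$ be a nonoptimal tuple with defect set $D$. Choose an optimal $H$ with the fewest defects outside $D$. If $H$ had a defect outside $D$, a trail from $H$ toward $F$ starting there would contradict this choice. Hence the defects of $H$ form a proper subset of $D$, and a trail from $F$ toward $H$ gives a tuple with defect set $D-s-t$ for some distinct $s,t\in D$.

To find such a tuple, try each $s\in D$. Put $Z=D-s$ and change the target in one element of each line of $Z$. Then $F$ becomes a state with root $s$. The states with root $t\in Z$ are precisely the tuples whose original defect set is $D-s-t$. □

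A *parity routine* for $\mathbf K$ takes a partition $\mathscr P$ and a set $Y$. It finds $F\in\mathbf K$ with $\delta_{\mathscr P}(F\triangle Y)=0$, or reports that none exists. By Section 4.1, linear delta-matroids have polynomial parity routines.

**Lemma 5.2.** *Given parity routines for $\mathbf K_1,\dots,\mathbf K_r$, the search problem can be solved with polynomially many calls and other steps. If it has no solution, then there are disjoint unions of nongoal lines $V_1,\dots,V_k$, and sets $T_1,\dots,T_r\subseteq V$, such that*

1. *$X\triangle T_1\triangle\cdots\triangle T_r$ is odd on every $V_j$;*
2. *for each tuple $G$, there are at most $k-1$ pairs $(i,j)$ with $G_i\triangle T_i$ odd on $V_j$;*
3. *for each $j$, some tuple has an odd number of defects in $V_j$ and an even number in every other $V_l$.*

To prove this, first shrink every line in each $\mathbf K_i$. The routines test feasibility after shrinking and recover the original feasible sets. We may thus assume that the lines are the elements of $V$.

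Let $F$ be the given state, with root $s$. Two elements $e,f\in\tilde V$ are *adjacent* if $F\triangle\{e,f\}$ is feasible. Adjacent elements belong to the same summand, and hence to different cells.

The algorithm maintains a set $Q\subseteq V\setminus Z$ containing $s$, and a set $I$ consisting of one *inner* element from each $\tilde v$ with $v\in Q-s$. The other elements of $\tilde Q$ are *outer*. Put $T=F\triangle I$. Although $T$ need not be feasible, the definition of a defect applies to it, and every line in $Q$ is a defect of $T$. Two invariants hold:

- no two outer elements are adjacent;
- for each $v\in Q$ we have a state $F^v$ with root $v$ and $F\triangle F^v\subseteq\tilde Q$.

**Algorithm** $\mathsf{Shrink}(F,Z)$

*Step 0:* If $s\in Z$, return $F$. Put $Q:=\{s\}$, $I:=\emptyset$ and $F^s:=F$.

*Step 1:* If no outer element is adjacent to an element outside $\tilde Q$, report failure. Otherwise, take an outer $e\in\tilde v$ adjacent to $f\in\tilde w$ with $w\notin Q$. Compute $F^w$ by Claim 5.2, and return it if $w\in Z$.

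*Step 2:* If no element of $\tilde w-f$ is adjacent to an outer element, add $w$ to $Q$ and $f$ to $I$, and go to Step 1.

*Step 3:* Compute $u$ by Claim 5.3. Merge $u$ and $w$ into one line, and call the algorithm recursively. If that call fails, report failure. Otherwise return the state given by Claim 5.4.

**Claim 5.1.** *Every tuple $G$ with $F\triangle G\subseteq\tilde Q$ satisfies $|(G\triangle T)\cap\tilde Q|\le|Q|-1$. If such a tuple is a state with root $u$, then it agrees with $T$ on $\tilde u$. If Step 1 reports failure, the inequality holds for all tuples.*

**Proof.** Equality holds for $F$. Under either hypothesis, Lemma 2.1 pairs every outer element of $F\triangle G$ with an inner element, and the inequality follows.

If $G$ is a state with $F\triangle G\subseteq\tilde Q$, its root $u$ lies in $Q$. It differs from $T$ on each of the $|Q|-1$ cells $\tilde v$ with $v\in Q-u$, and therefore not on $\tilde u$. □

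**Claim 5.2.** *In Step 1, we can find a state $F^w$ with root $w$ and $F\triangle F^w\subseteq\tilde Q+f$.*

**Proof.** Put $G=F\triangle\{e,f\}$. If $v=s$, take $F^w=G$. Otherwise $G$ has defects $s,v,w$, and it differs from $T$, and hence from $F^v$, in two elements of $\tilde v$.

Split $\tilde v$ into singletons and run a trail from $G$ toward $F^v$ starting at $\tilde s$. If it ended in $\tilde w$, its last element would be $f$, and its result would be a state with root $v$ contradicting Claim 5.1. So it ends in $\tilde v$, and its result is the required state. □

**Claim 5.3.** *In Step 3, we can find a state $G'$ with root $u\in Q$ that differs from $T$ on $\tilde u$ and satisfies $F\triangle G'\subseteq\tilde Q\cup\tilde w$.*

**Proof.** Let $f'\in\tilde w-f$ be adjacent to an outer element $e'\in\tilde v'$. The pairs $\{e,f\}$ and $\{e',f'\}$ lie in different summands, so $G=F\triangle\{e,f,e',f'\}$ is feasible. If $s\in\{v,v'\}$, then $G$ itself is as required.

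Otherwise, split $\tilde v$ into singletons and run a trail from $G$ toward $F^v$ starting at $\tilde s$. If $v\neq v'$, the trail ends in one of $\tilde v,\tilde v'$ and does not meet the other. The other line is the root of the result, which still differs from $T$ in two elements there. If $v=v'$, the trail removes one of three differences from $T$ on $\tilde v$, and the root is $v$. □

**Claim 5.4.** *From a solution of the recursive call, we can find a state with root in $Z$.*

**Proof.** Let $H$ be that solution, with root $t\in Z$. With $u$ and $w$ separated again, its defect set is $\{t\}$ or $\{t,u,w\}$. In the first case we are done.

In the second, apply Lemma 2.4 to $F^u$, $C=F^u\triangle G'$ and $H$, with $\Omega=\tilde u$, $c=\tilde t$ and $c'=\tilde w$. Outcome (b) would give a state $F^u\triangle C'$ with root $u$ that differs from $T$ on $\tilde u$, where $C'\subseteq\tilde Q$. This contradicts Claim 5.1. Outcome (a) gives a tuple whose only defect other than possibly $u$ is $t$. The number of defects is odd, so this is a state with root $t$. □

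**Proof of Lemma 5.2.** Step 2 preserves the invariants. Each call makes at most one recursive call, with fewer lines, so the total work is polynomial. Suppose that the innermost call fails. Take the lines of its set $Q$ as $V_1,\dots,V_k$, and choose $T_1,\dots,T_r$ with the parities recorded by its set $T$. Then (1)–(3) follow from the invariants and Claim 5.1. By (1) and (2), every tuple has a defect in some $V_j$, so no state has its root in $Z$. □

### 5.1. Proof of the minimax theorem

Put $\delta=\delta(\mathbf N\triangle\mathbf M\triangle\mathbf M,\Pi)$. We find a partition attaining the bound of Lemma 3.1 by induction on $\delta$. Note that $\delta$ and every $\delta(\mathbf N,\mathscr P)$ have the parity of the feasible sets of $\mathbf N$.

If $\delta\le1$, take $\mathscr P=\{V\}$, for which $\rho(\mathbf M,\mathscr P)=0$.

Suppose that $\delta=2$. Use the three summands $\mathbf N,\mathbf M,\mathbf M$, indexed by $0,1,2$, and let $s,t$ be the defects of an optimal tuple for the empty target. Take as the new target one element of $t$, and put $Z=\{t\}$. This search problem has no solution, so Lemma 5.2 gives $V_1,\dots,V_k$ and $T_0,T_1,T_2$. Let $\mathscr P$ consist of these $V_j$ and the remainder $V_0\supseteq t$.

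By (1) and (2) of that lemma, a tuple as in (3) has the same parity as $T_i$ on $V_j$ in each coordinate $i$. Interchanging its last two coordinates gives another tuple as in (3). Hence $T_1\triangle T_2$ is even on $V_j$, and so $T_0$ is odd on $V_j$, for $j=1,\dots,k$.

Let $d_i$ be the maximum, over feasible sets $G$ of summand $i$, of the number of indices $j\geq1$ with $G\triangle T_i$ odd on $V_j$. Then $d_1=d_2$ and $d_0+2d_1\le k-1$. Consequently,

$$\delta(\mathbf N,\mathscr P)\ge k-d_0\ge2d_1+1.$$

Redefine $T_1$ on $V_0$ to agree with a feasible set attaining $d_1$. For every $G\in\mathbf M$, the number $\delta_{\mathscr P}(G\triangle T_1)$ is at most $d_1+1$, and by evenness it has the parity of $d_1$. Thus $\rho(\mathbf M,\mathscr P)\le d_1$. The bound given by $\mathscr P$ is positive and even, so it equals $2$.

Suppose finally that $\delta\ge3$. Let $\mathbf N'$ be the delta-sum of $\mathbf N$ and the even delta-matroid of all singletons. Replacing $\mathbf N$ by $\mathbf N'$ lowers $\delta$ by exactly one. By induction, some $\mathscr P\succeq\Pi$ satisfies

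$$\delta(\mathbf N',\mathscr P)-2\rho(\mathbf M,\mathscr P)=\delta-1\ge2.$$

Then $\delta(\mathbf N,\mathscr P)\neq0$, since otherwise $\delta(\mathbf N',\mathscr P)\le1$. Changing one element in an odd class shows that $\delta(\mathbf N',\mathscr P)\le\delta(\mathbf N,\mathscr P)-1$. Hence $\mathscr P$ attains $\delta$, and Theorem 3.1 follows. □

## 6. An algorithm for squares

It remains to construct a polynomial parity routine for $\mathbf M\triangle\mathbf M$ from an oracle for $\mathbf M$. We cannot use $\mathsf{Shrink}$ with two copies of $\mathbf M$, since a parity routine for $\mathbf M$ itself would solve matroid parity.

### 6.1. A proximity lemma

Consider an even delta-matroid in which $\emptyset$ is feasible. Partition its ground set into classes, each declared *low* or *high*. Elements inherit these names. Let $\ell(Y)$ be the number of low classes on which $Y$ is odd. The *gain* $\gamma(Y)$ is $\ell(Y)$ minus the number of high classes on which $Y$ is odd. A feasible set of positive gain is *gainful*.

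**Lemma 6.1.**

1. *An inclusionwise minimal gainful set consists of one element from each of two low classes and two elements from each of some high classes.*
2. *Suppose that a feasible set $Y_0$ is odd on every high class and has $\gamma(Y_0)\ge0$. If a gainful set exists, then one exists with at most ten elements.*

**Proof.** Changing one element changes the gain by $\pm1$, and feasible sets have even gain.

Let $J$ be a minimal gainful set. Deleting a single element $x$ cannot raise its gain, since an exchange toward $\emptyset$ at $x$ would then give a smaller gainful set. Hence $J$ is odd on every low class it meets and even on every high class. Also $\gamma(J)=2$, since otherwise any exchange toward $\emptyset$ would leave it gainful. Lemma 2.3, with the classes as cells, now gives (1).

For (2), suppose that gainful sets exist and all have more than ten elements. Then no feasible pair meets two low classes. Let $\eta(Y)$ be the number of high elements of $Y$. Lemma 2.1, applied to $\emptyset$ and a feasible set $Y$, pairs some element of each odd low class with a high element. Hence

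$$\ell(Y)\le\eta(Y).\tag{2}$$

Call a feasible set *tight* if equality holds. We need two facts about a tight set $Y$.

(i) *For any high element $x\in Y$, some tight subset of $Y$ contains all high elements of $Y$ except $x$.* Exchange toward $\emptyset$ at $x$. By (2), the other deleted element is low, and $\ell$ drops by one.

(ii) *For any low class $A$, some tight subset of $Y\setminus A$ misses at most one high element of $Y$.* Apply Theorem 2.1 to $Y$, $\emptyset$ and $x\in Y\cap A$, and delete the resulting pair $\{x,y\}$. This pair is feasible, so $y$ lies in $A$ or is high. In the first case $\ell$ and $\eta$ are unchanged. In the second, (2) forces the parity on $A$ to change from odd to even, so tightness is kept. Repeat until the set avoids $A$. The second case occurs at most once.

Among the tight sets with at most one element in each high class, choose $Y$ minimizing $|Y\triangle Y_0|$. The empty set is a candidate. We claim that $Y$ meets every high class.

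Otherwise $\ell(Y)=\eta(Y)<\ell(Y_0)$, so on some low class $Y$ is even and $Y_0$ is odd. Exchange from $Y$ toward $Y_0$ at an element $x$ of this class, obtaining $Y\triangle\{x,y\}$. If $y$ is low, then $\eta$ is unchanged and $\ell$ does not decrease. If $y$ is high, then $\ell$ increases by one. In both cases the new set is tight by (2).

By the choice of $Y$, the new set has two elements in one high class. Delete its other high elements by (i). What remains is gainful and meets only one high class. By (1), it contains a gainful set of size at most four. This contradiction proves the claim.

Now choose a gainful set $J$ of minimum size that shares as many high elements with $Y$ as possible. Let $a\in A$ and $b\in B$ be its low elements, with their classes. By (1), $J$ meets at least five high classes. Apply (i) to delete the high elements of $Y$ in all other classes, and then apply (ii) to $A$ and $B$. We obtain a tight set $Y'\subseteq Y\setminus(A\cup B)$ with $\ell(Y')\ge3$, all of whose high elements lie in classes met by $J$.

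Apply Lemma 2.1 to $J$ and $Y'$. Each low class on which $Y'$ is odd contains an element paired outside that class, and at most two of these pairs contain $a$ or $b$. We therefore get a feasible set $J'=J\triangle\{w,y\}$, where $w$ lies in a low class disjoint from $J$, and $y\in(J\triangle Y')\setminus\{a,b\}$ lies in a different class. There are three cases.

*Case 1: $y\in J$.* Then $y$ is high, and $J'$ is a gainful set of minimum size that is odd on a high class. This contradicts (1).

*Case 2: $y\notin J$ is low.* Then $\gamma(J')=4$. An exchange from $J'$ toward $\emptyset$ at a high element gives a gainful set of minimum size meeting at least three low classes. This contradicts (1).

*Case 3: $y\notin J$ is high.* Then $\gamma(J')=2$ and $y\in Y$. Choose $x\in J$ in the class of $y$, so that $x\notin Y$. Deleting $x$ from $J'$ raises the gain. Hence an exchange toward $\emptyset$ at $x$ gives a gainful set $J''=J'\setminus\{x,x'\}$ of minimum size. Since $J'$ meets three low classes, (1) implies that $x'$ is low. Thus $J''$ shares more high elements with $Y$ than $J$ does, a contradiction. □

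This lemma makes Theorem 3.1 a good characterization when $\mathbf N$ is linear. Take optimal $F_0,F_1,F_2$, $\mathscr P$ and $T$. Equality in (1) of Section 3 forces $F_1\triangle T$ and $F_2\triangle T$ to be odd on disjoint collections of $\rho(\mathbf M,\mathscr P)$ classes. Declare the first collection high, and apply the lemma to $\mathbf M\triangle F_1$ with $Y_0=F_1\triangle F_2$. Then $O(n^{10})$ oracle calls verify that $F_1$ maximizes $\delta_{\mathscr P}(F\triangle T)$.

### 6.2. The search procedure

We now solve the search problem with $r=2$ and $\mathbf K_1=\mathbf K_2=\mathbf M$. Let $F^\circ$ be the given state, with root $s$. Every tuple has an odd number of defects.

A *pattern* $\pi=(P,\alpha;E_1,\dots,E_m)$, with $0\le m\le6$, consists of a residue $\alpha$ modulo two and disjoint unions of lines $P,E_1,\dots,E_m$. A tuple $F$ *realizes* $\pi$ if

- it has an odd number of defects in $P$, an even number in each $E_i$, and none elsewhere;
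- $|F_1\cap P|\equiv\alpha\pmod 2$.

The *cells of $\pi$* are $P\times\{1\}$, $P\times\{2\}$, the sets $\tilde E_i$, and the sets $\tilde L$ for the remaining lines. Realizing $\pi$ amounts to having a prescribed parity on each of these cells. We write $\pi+W$ for $\pi$ with $W$ appended as $E_{m+1}$.

The algorithm keeps a list of tuples, initially containing only $F^\circ$. A pattern is *known* if a listed tuple realizes it. A *discovery* is an unknown pattern together with a tuple realizing it.

**Claim 6.1.** *Given a discovery, we can realize its pattern by a tuple with at most $15$ defects. If this tuple is always added to the list, there are $O(n^{16})$ discoveries.*

**Proof.** Let $H$ realize the unknown pattern $\pi$. Then $F^\circ\triangle H$ is odd on exactly two cells of $\pi$. If $s\subseteq P$, these are the two cells in $\tilde P$, since $F^\circ$ does not realize $\pi$. Otherwise they are one cell in $\tilde P$ and the cell containing $\tilde s$.

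Lemma 2.3 gives a realization $F^\circ\triangle Y$ in which $Y$ has at most three elements in $\tilde P$ and at most two in each $\tilde E_i$. Counting $s$, this tuple has at most $16$ defects, and hence at most $15$.

Any listed tuple with the same defect set violates the equation $|F_1\cap P|\equiv\alpha$. So the new first coordinate, viewed in $\mathrm{GF}(2)^V$, lies outside the affine hull of the first coordinates of those tuples. Each defect set therefore occurs at most $n+1$ times. □

The algorithm runs in rounds. As soon as a discovery occurs, it extends the list by Claim 6.1 and starts a new round. Within a round the list is fixed, and $V$ is partitioned into unions of lines called *blocks*. A pattern is *aligned* if all its sets are blocks.

**Procedure** $\mathsf{Round}$

*Step 1:* If a listed state has its root in $Z$, return it. Otherwise let $R$ be the union of the roots of the listed states. The initial blocks are $R$ and the individual lines outside $R$.

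*Step 2:* While some aligned pattern $\pi+W$ is known and $\pi$ is unknown, split $W$ by Claim 6.2.

*Step 3:* Assign labels to the blocks in $R$ by Claim 6.3.

*Step 4:* Report, by Claim 6.4, that no state has its root in $Z$.

In Step 2, $W$ is not a single line, since otherwise $\pi+W$ and $\pi$ would have the same realizations. Hence $W\subseteq R$.

**Claim 6.2.** *In Step 2, we can make a discovery or split $W$ into at least two parts, each a union of lines, such that*

1. *$\pi+(u\cup v)$ is known whenever the lines $u,v$ lie in different parts;*
2. *$\pi+U$ is unknown whenever $U$ is a union of lines in one part.*

**Proof.** Say that distinct lines $u,v\subseteq W$ are *linked* if $\pi+(u\cup v)$ is known.

Consider each listed $H$ realizing $\pi+W$ and each line $u\subseteq W$. Take a listed state $S$ with root $u$. Using the cells of $\pi$, run a trail from $S$ toward $H$ starting at the unique cell in $\tilde P$ on which $S\triangle H$ is odd. It ends either in $\tilde u$, or in $\tilde v$ for a defect $v\ne u$ of $H$ in $W$. Its result realizes $\pi$ or $\pi+(u\cup v)$, respectively. Thus, unless we make a discovery,

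(∗) for every listed $H$ realizing $\pi+W$, every line in $W$ is linked to a defect of $H$ in $W$.

In particular, some two lines are linked. Whenever $v,v'$ are linked, a listed realization of $\pi+(v\cup v')$ has exactly the defects $v,v'$ in $W$, because $\pi$ is unknown. By (∗), every line in $W$ is then linked to $v$ or $v'$.

It follows that being equal or unlinked is an equivalence relation with at least two classes. Take their unions as the parts. Then (1) is immediate, and (2) follows from (∗). □

When Step 2 ends, we may delete the sets $E_i$ from a known aligned pattern one at a time. This gives the following property.

(∗∗) If $(P,\alpha)$ is unknown, so is every aligned pattern $(P,\alpha;E_1,\dots,E_m)$.

Note that $(P,\alpha)$ is unknown whenever $P$ is a line outside $R$.

**Claim 6.3.** *In Step 3, we can make a discovery unless every block $U\subseteq R$ has the following properties: the pattern $(U,\alpha)$ is known for exactly one value $\alpha=\lambda(U)$, and $X$ is odd on $U$.*

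**Proof.** At least one value is known, since $U\subseteq R$. Suppose that listed tuples $F$ and $F\triangle C$ realize $(U,0)$ and $(U,1)$. Then

(†) $F\triangle C$ is feasible, $C$ is odd on $U\times\{1\}$, and $C$ is even on $\tilde L$ for every line $L$ outside $U$.

No set satisfying (†) is contained in $\tilde U$, because $\mathbf M$ is even. It is therefore enough to find either a discovery or a proper subset of $C$ satisfying (†), and to repeat. We use Lemma 2.4 with $\Omega=\tilde U$.

Suppose first that $C$ meets $\tilde v$ for a line $v$ outside $R$. Apply the lemma with the cells $\tilde L$, with $c=c'=\tilde v$ and $H=F$. Outcome (a) realizes $(v,\alpha;U)$ for some $\alpha$, which is unknown by (∗∗). Outcome (b) gives a smaller set satisfying (†).

Now suppose that $C\subseteq\tilde R$. Consider the lines in $U$ together with the lines $v$ for which $C$ meets $\tilde v$. Initially they lie in one block, and at the end of Step 2 they do not. Let $W$ and $\pi$ belong to the first split that separates them. Then $C\cup\tilde U\subseteq\tilde W$, the block $U$ lies in one part, and $C$ meets $\tilde v$ for a line $v$ in another part.

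Choose a line $u\subseteq U$. By Claim 6.2(1), some listed $H$ realizes $\pi+(u\cup v)$, and its defects in $W$ are $u$ and $v$. Among the cells of $\pi$ outside $\tilde U$, the set $F\triangle H$ is odd exactly on $c'=\tilde v$ and on one cell $c$ in $\tilde P$. The set $C$ is even on all these cells, since $C\subseteq\tilde W$. So Lemma 2.4 applies.

In outcome (a), the tuple $H'$ has the parities prescribed by $\pi$ outside $\tilde U$. Its total number of defects is odd, so it has an even number in $U$. Thus it realizes $\pi+U$, which is unknown by Claim 6.2(2). Outcome (b) again gives a smaller set satisfying (†).

We may now assume that $\lambda(U)$ is unique. Let $(S_1,S_2)$ be a listed state with root in $U$. If $X$ is even on $U$, then $S_1\triangle S_2$ is odd on $U$. In that case $(S_2,S_1)$ realizes the unknown pattern $(U,\lambda(U)+1)$. □

**Claim 6.4.** *In Step 4, we can make a discovery or conclude that every tuple has a defect in $R$.*

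**Proof.** Call a block $U\subseteq R$ *high* for $G\subseteq V$ if $|G\cap U|\not\equiv\lambda(U)$, and *low* otherwise. Let $h(G)$ be the number of high blocks, and let $k$ be the number of blocks in $R$. Since $X$ is odd on each such block, we have two facts:

- if a tuple has an even number of defects in $U$, then $U$ is high for exactly one of its coordinates;
- if a listed state has its root in $U$, then $U$ is low for both coordinates.

Let $U_0$ be the block containing $s$. Name the coordinates of $F^\circ$ as $F_1,F_2$ so that $h(F_1)\le h(F_2)$. Then $h(F_1)\le(k-1)/2$.

Apply Lemma 6.1 to $\mathbf M\triangle F_1$. The classes are the blocks in $R$, low or high as they are for $F_1$, together with $V\setminus R$ as one low class. The set $Y_0=F_1\triangle F_2$ is odd on every high class and on at least $h(F_2)$ low classes. So it satisfies the hypothesis of Lemma 6.1(2). Test all sets of at most ten elements.

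If none is gainful, then $h(G)\le h(F_1)\le(k-1)/2$ for all $G\in\mathbf M$. A tuple $(G_1,G_2)$ without defects in $R$ would have $h(G_1)+h(G_2)=k$, so there is no such tuple.

Otherwise take a smallest gainful set $J$. It has two elements in each of the high blocks $E_1,\dots,E_m$, where $m\le4$. Its remaining two elements lie in distinct blocks $A$ and $B$, at most one of which is outside $R$. Name them so that $A\subseteq R$ and $B\ne U_0$.

Put $G=(F_1\triangle J,F_2)$ and $\beta\equiv|G_1\cap B|$. Either $B$ lies outside $R$ or it is high for $G_1$. In both cases $(B,\beta)$ is unknown. If $A=U_0$, then $G$ realizes $(B,\beta;A,E_1,\dots,E_m)$, which is a discovery by (∗∗).

If $A\ne U_0$, then $A$ is high for both coordinates of $G$. Let $S$ be a listed state with root in $A$. Use as cells the sets $A\times\{i\}$ and $B\times\{i\}$ for $i=1,2$, the sets $\tilde U_0,\tilde E_1,\dots,\tilde E_m$, and $\tilde L$ for the remaining lines. Then $G\triangle S$ is odd exactly on $\tilde U_0$, on both cells in $\tilde A$, and on one cell in $\tilde B$.

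Run a trail from $G$ toward $S$ starting at $\tilde U_0$. According as it ends in $\tilde A$ or in $\tilde B$, its result realizes

$$(B,\beta;A,U_0,E_1,\dots,E_m)\quad\text{or}\quad(A,\lambda(A)+1;B,U_0,E_1,\dots,E_m).$$

Both patterns are unknown by (∗∗). □

No goal line lies in $R$ after Step 1, so the report in Step 4 is correct.

### 6.3. Complexity

By Claim 6.1, a search has $O(n^{16})$ rounds, and its list has $O(n^{16})$ members. A round performs fewer than $n$ splits, each found by comparing $O(n^7)$ aligned patterns with the list. Step 3 applies Lemma 2.4 at most $2n$ times, and Step 4 tests $O(n^{10})$ sets. The search therefore takes polynomial time.

By Lemma 5.1, we can now minimize $\delta_{\mathscr P}(X\triangle F_1\triangle F_2)$ over $F_1,F_2\in\mathbf M$, for any $X$ and any partition $\mathscr P$. This is a polynomial parity routine for $\mathbf M\triangle\mathbf M$ that also returns $F_1$ and $F_2$.

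Finally, apply Lemmas 5.1 and 5.2 to the summands $\mathbf N_j$ and $\mathbf M_i\triangle\mathbf M_i$, with empty target. Each summand has a polynomial parity routine, and Theorem 3.2 follows. □

## 7. Related work

The shrinking in Section 5 descends from Edmonds' blossom algorithm [6] and its extension to explicitly listed even delta-matroids [11]. Mömke [16] replaces elements by their parity and derives parity certificates for systems of valuated even delta-matroids. The certificate in Lemma 5.2 is of a similar kind, and we claim no novelty for that idea. Our contribution is to handle squares with only an ordinary oracle.

Maintaining a growing list of near-optimal solutions is an idea from Lovász's matching algorithms; see [14]. The splitting in Claim 6.2 resembles his partition of a double circuit. Makai, Pap and Szabó [15] treat another class of parity problems without using a representation, namely polymatroids without nontrivial compatible double circuits.

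The partition problem contains the problem of finding two compatible Euler tours in an evenly directed 4-regular graph [3,8], whose delta-matroids are linear. A minimax theorem and a combinatorial algorithm for that case are the subject of [2].
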